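# How Diverse Are Greedy Seeds? Sharp Conditioning Bounds for Aggregation Involvement Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregation Involvement Maximization (AIM) selects nodes to label before the downstream graph neural network (GNN) is known. It rests on an unproved premise: seeds that greedily involve many nodes have diverse aggregated features, whichever aggregation weights are used later. In this paper, we determine how far this premise holds. We measure diversity by the smallest singular value of the seeds' rows of the aggregation matrix. If a selection rule only ensures that each seed reaches a new node, this value can be exponentially small in the number $N$ of nodes. We prove that the greedy rule prevents this collapse, and we find the exact worst-case exponent. Under mean aggregation, the worst case is $N^{-5/2+o(1)}$. If the weights in a row may differ by a factor $\rho$, the exponent is $\rho+3/2$ up to $\rho=\mu\approx3.591$, and $\mu\ln\rho+1/2$ afterwards. We also find the exponent when each seed is only within a factor $c$ of the best marginal gain. Diversity stays inverse polynomial if and only if $c<2$.

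## 1 INTRODUCTION

Labels for GNNs are expensive, and one labelled set is often reused by several models. The authors of [1] therefore propose AIM, which selects seeds without access to a model or to labels. They argue that training the feature transformation matrices requires diverse aggregated features, and that maximizing involvement supplies them. They prove that their greedy algorithm approximates the maximum involvement within $1-1/e$.

This guarantee does not address diversity, for three reasons. First, many sets can have a large union while one of their signed combinations nearly vanishes. The label of one seed is then hard to fit independently of the others. Second, the greedy algorithm never revisits a seed, so later seeds can cover everything that once distinguished it. Third, the aggregation weights are fixed after the seeds and may amplify exactly these overlaps.

**Our objective** is to answer the following question: *how close to linearly dependent can the aggregations of greedy seeds be?* Our contributions are as follows:

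- We prove an inverse polynomial diversity guarantee for every graph, radius and budget, with or without indirect involvement. It holds simultaneously for all aggregation matrices of bounded skew (Theorem 1).
- We construct connected undirected graphs that attain its exponent, for every skew $\rho\ge1$ and every selection slack $1\le c<2$ (Theorem 2).
- We prove that slack $2$ is a sharp threshold. Above it, the worst case is $e^{-\Theta(N)}$. At it, for mean aggregation and direct involvement only, the worst case is $e^{-\Theta(N^{1/3})}$ (Theorem 3).

## 2 RELATED WORK

**Greedy selection.** Classical analyses bound the objective value of greedy solutions [2, 3], as does recent average-case work [4]. Fast implementations often accept approximately best gains [5]. Analyses of greedy regression and column selection [6, 7] use a singular value bound to derive an approximation ratio. We instead derive a singular value bound from the selection rule. Our starting inequality is the one behind Chvátal's analysis of set cover [3], combined with Edmonds' marginal weights for submodular functions [8].

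**Independence of neighborhoods.** The closest work concerns dominating sequences, in which each node dominates a new node [9]. Their length is at most the rank of every symmetric matrix with the graph's pattern and a nonzero diagonal [10]. The underlying triangular structure shows that greedy seeds have independent rows. However, back substitution gives only a bound that is exponentially small in the budget. To our knowledge, no better bound was known.

**Conditioning.** Exponential loss is common for triangular matrices [11]. Even greedy column pivoting, which inspects the numerical entries, suffers from it on Kahan's example [12], and polynomial guarantees are obtained by adding exchanges [13]. In contrast, we show that greedy coverage needs no exchanges.

## 3 PRELIMINARY AND PROBLEM DEFINITION

Let $G=(V,E)$ be an undirected graph with $N$ nodes, and let $V_{train}\subseteq V$ be the eligible seeds. Fix a radius $k\ge1$ and a threshold $t\in[0,1)$. Let $\delta_k(S)$ be the set of nodes at distance at most $k$ from $S$, including $S$ itself.

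**Aggregation involvement.** Each node $v$ has a similarity $sim_v(u)$ to each node $u$ in its set $\mathcal H(v)$ of neighbors. Similarities are nonnegative, as the proofs in [1] also require. After substituting the normalization factor, the indirect score in Equation 6 of [1] becomes

$$I_v(U)=\tanh\left(\operatorname{artanh}(t)\,\frac{\sum_{u\in U\cap\mathcal H(v)}sim_v(u)}{\sum_{u\in\mathcal H(v)}sim_v(u)}\right),$$

where $U$ is the set of directly involved nodes and $0/0=0$. The AIM objective is

$$Q(S)=F(\delta_k(S)),\qquad F(U)=|U|+\sum_{v\notin U}I_v(U).$$

For $t=0$, this is ordinary coverage.

**Definition 1 (Greedy Sequence).** *Let $c\ge1$. Seeds $s_1,\dots,s_B\in V_{train}$, with prefixes $S_j$, are $c$-greedy if each gain $q_j=Q(S_j)-Q(S_{j-1})$ is positive and*

$$Q(S_{j-1}\cup\{s\})-Q(S_{j-1})\le c\,q_j\quad\text{for all }s\in V_{train}.$$

The algorithms described in Section 4.5 of [1] are $1$-greedy until all gains vanish. The pseudocode in that paper's appendix does not subtract the former indirect scores of newly covered nodes. Read literally, it is $1/(1-t)$-greedy.

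**Aggregation matrices.** An aggregation matrix is a row-stochastic matrix $T$ with $T_{sv}>0$ exactly when $v\in\delta_k(s)$. It has *skew* at most $\rho$ if the positive entries of each row are within a factor $\rho$ of each other. Mean aggregation has $\rho=1$. We write $T_S$ for the rows of the seeds, so their aggregated features are $T_SX$.

**Definition 2 (Diversity).** *For $a\in\{1,2\}$, let*

$$\operatorname{div}_a(S,T)=\min_{x\ne0}\frac{\|x^\top T_S\|_a}{\|x\|_a}.$$

*For fixed $k,t,c,\rho$, let $W_a(N)$ be the infimum of this quantity over all instances with at most $N$ nodes, all $c$-greedy sequences, and all $T$ of skew at most $\rho$.*

Thus $\operatorname{div}_2$ is the smallest singular value of $T_S$, while $\operatorname{div}_1$ is the independence coefficient used for mixture models [14]. Our problem is to determine $W_a(N)$.

## 4 DIVERSITY OF GREEDY SEEDS

We first explain the mechanism (Sec. 4.1), then state the bounds (Sec. 4.2), and finally describe a simple safeguard (Sec. 4.3).

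### 4.1 From Involvement to Diversity

**New nodes are not enough.** Every greedy seed covers a node that no earlier seed covers. This makes the rows independent, but small dependencies can compound.

**Example 1.** *Let $A_1=\{e_1\}$ and $A_i=\{e_{i-1},e_i\}$ for $2\le i\le B$. In row $i$, give $e_i$ weight $1$ and $e_{i-1}$ weight $\rho>1$. The combination with coefficients $(-\rho)^{B-i}$ equals $1$ at $e_B$ and vanishes elsewhere. Its first coefficient is exponentially large.*

**Overlaps are paid for by falling gains.** The sequence in Example 1 is $2$-greedy for coverage, but it is not $1$-greedy. Under the exact rule, a seed that overlaps earlier seeds would have been preferred to them unless their gains were larger than its own. Gains lie between $1-t$ and $N$, which limits how far cancellation can compound.

**The exponent.** Call $p\in(0,1]$ *admissible* if $(c-1)\rho^p<1$. An admissible $p$ exists exactly when $c<2$. For such $p$, put

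$$\lambda=\rho^p,\qquad\theta=(c-1)\lambda,\qquad\gamma=\frac{c\lambda}{1-\theta}.$$

Define

$$\mathcal E(c,\rho)=\min_{p\text{ admissible}}\frac{1+\gamma}{p}=\min_{p\text{ admissible}}\frac{1+\rho^p}{p\,\bigl(1-(c-1)\rho^p\bigr)}.\tag{1}$$

The reciprocal $1/\mathcal E$ is the maximum over $p\in[0,1]$ of a jointly continuous function. Hence the minimum is attained, and $\mathcal E$ is continuous for $1\le c<2$.

### 4.2 Theoretical Analysis

We prove Theorem 1 in Appendix A, and Theorems 2 and 3 in Appendix B. Write $\kappa=q_1/\min_jq_j$ and $\omega=\max_vF(\{v\})$.

**Theorem 1.** *For every $c$-greedy sequence, every $T$ of skew at most $\rho$, and every admissible $p$,*

$$\operatorname{div}_a(S,T)\ge\frac1\rho\left(\frac{(1-\theta)(1-t)^\gamma}{c}\right)^{1/p}N^{-\frac{1+\gamma}{p}-1+\frac1a}.\tag{2}$$

*If $p=1$ is admissible, then with the corresponding $\theta$ and $\gamma$,*

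$$\operatorname{div}_1(S,T)\ge\frac{1-\theta}{c\rho\,\omega}\,\kappa^{-1-\gamma}.\tag{3}$$

For $c=\rho=1$, inequality (2) gives $\operatorname{div}_2\ge(1-t)N^{-5/2}$. If also $t=0$, inequality (3) becomes

$$\operatorname{div}_1(S,T)\ge\left(\frac{\text{last gain}}{\text{first gain}}\right)^2.$$

This certificate involves neither $N$ nor $B$, and the algorithm has already computed both gains.

**Theorem 2.** *For all fixed $k\ge1$, $t\in[0,1)$, $\rho\ge1$ and $1\le c<2$,*

$$W_1(N)=N^{-\mathcal E(c,\rho)+o(1)},\qquad W_2(N)=N^{-\mathcal E(c,\rho)-1/2+o(1)}.$$

*These exponents are attained on connected graphs in which every node is eligible.*

Two cases of (1) have simple forms. For mean aggregation, $\mathcal E(c,1)=2/(2-c)$. For exact greedy selection, the derivative in $p$ has the sign of $\lambda\ln\lambda-\lambda-1$. Let $\mu=3.591\ldots$ solve $\mu\ln\mu=\mu+1$. Then

$$\mathcal E(1,\rho)=\begin{cases}1+\rho,&1\le\rho\le\mu,\\ \mu\ln\rho,&\rho\ge\mu.\end{cases}$$

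**Theorem 3.** *Fix $k\ge1$, $t\in[0,1)$ and $a\in\{1,2\}$.*

1. *If $c>2$, or if $c=2$ and $\rho>1$, then $W_a(N)=e^{-\Theta(N)}$.*
2. *If $c=2$ and $\rho=1$, then $W_a(N)\le e^{-\Omega(N^{1/3})}$. If also $t=0$, then $W_a(N)=e^{-\Theta(N^{1/3})}$.*

The usual approximation ratio $1-e^{-1/c}$ varies smoothly with $c$, so it does not reveal this threshold.

### 4.3 The Solution

If no label is bought until selection ends, the standard removal of redundant sets [15] avoids these worst cases. Call a node *private* to a seed if no other current seed covers it. After each $c$-greedy insertion, delete seeds that have no private node, one at a time. Stop when $B$ seeds remain or no gain is positive.

**Proposition 4.** *For every $c\ge1$, this procedure makes at most $N$ insertions, has approximation ratio $1-e^{-1/c}$, and ensures $\operatorname{div}_a\ge1/(\rho N)$.*

*Proof.* Insertions enlarge $\delta_k(S)$. Deletions preserve it, and hence preserve all gains. As in [2], each insertion closes at least a $1/(cB)$ fraction of any remaining gap to the optimum. The procedure either makes at least $B$ insertions or reaches the optimum. Finally, one private node per seed gives a diagonal submatrix of $T_S$ with entries at least $1/(\rho N)$. □

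## 5 CONSEQUENCES FOR POPULAR GNNS

We apply Theorem 1 to the unmodified greedy rule, with $c=1$ and $t$ fixed.

**Attention.** Softmax weights whose logits lie in an interval of length $\ell$ have skew at most $e^\ell$. The exponent $\mathcal E$ is then at most $\max\{1+\mu,\mu\ell\}$, which grows only linearly in $\ell$.

**GCN and SGC propagation.** Let $P$ be the random walk matrix with self-loops, and let $\Delta\ge2$ bound the degrees, counting the loops. Then $P$ has skew $1$, and $P^k$ has skew at most $\Delta^k$. Taking $\rho=\Delta^k$ and $p=1/\log_2\rho$ in (2) gives diversity at least $N^{-O(k\log\Delta)}$. Symmetric normalization only rescales rows and columns, and loses at most a further factor $\sqrt\Delta$.

**Aggregated features.** Fix $S$ and $T$. Let $X$ have at least $B$ columns, arbitrary means, and independent Gaussian noise of variance $\sigma^2$ in each entry. Theorem 3.3 of [16] states that a $B\times B$ matrix $M$ of this kind satisfies $\Pr[\|M^{-1}\|_2\ge z]\le2.35\sqrt B/(z\sigma)$. Factor $T_S=\Lambda O$, where $\Lambda$ is square and $O$ has orthonormal rows, and apply this result to $B$ columns of $OX$. With probability at least $1-\varepsilon$,

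$$\sigma_{\min}(T_SX)\ge\frac{\varepsilon\sigma}{2.35\sqrt B}\operatorname{div}_2(S,T).$$

For fixed $\rho,\sigma,\varepsilon$, every one-hot labelling of the seeds is then fitted exactly by a transformation matrix of polynomial norm.

## 6 CONCLUSION

We showed that greedy involvement maximization guarantees inverse polynomial diversity, determined the exact exponent, and located the selection slack at which the guarantee fails. These results concern the conditioning of the training problem and do not bound test accuracy. Two questions remain open. One is the exact order at the critical point $c=2$, $\rho=1$ when $t>0$. The other is whether the quasi-polynomial bound is tight for the particular matrices $P^k$ with $k\ge2$.

## A PROOF OF THEOREM 1

We first establish three lemmas. Put

$$A_i=\delta_k(s_i),\quad U_j=\delta_k(S_j),\quad R_j=U_j\setminus U_{j-1},\quad m_j=\min_{l\le j}q_l.$$

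Each $R_j$ is nonempty because $q_j>0$.

**Lemma 1.** *The function $F$ is submodular, $F(\emptyset)=0$, and $|U|\le F(U)\le N$. Adding a new node to $U$ increases $F$ by at least $1-t$.*

*Proof.* The contribution of a node $v$ is $1$ if $v\in U$, and $I_v(U)\in[0,t]$ otherwise. Adding $v$ itself raises this contribution by $1-I_v(U)\ge1-t$. Adding $u\ne v$ raises it by $\mathbf 1[v\notin U]\,(I_v(U\cup\{u\})-I_v(U))\ge0$. Both increments are nonincreasing in $U$, since $\tanh$ is increasing and concave on $[0,\infty)$. □

List the nodes of $R_1$, then those of $R_2$, and so on. Let $w_v$ be the increase of $F$ when $v$ is added to its predecessors in this list. Then $0<w_v\le\omega$ and $w(R_j)=q_j$. Set $M_{ij}=w(A_i\cap R_j)$, so that $M_{ii}=q_i$.

**Lemma 2.** *For $j\le i$, we have $\sum_{l=j}^iM_{il}\le c\,m_j$. In particular, $q_j\le c\,m_j$.*

*Proof.* The sum equals $w(A_i\setminus U_{j-1})$. Add the nodes of $A_i\setminus U_{j-1}$ to $U_{j-1}$ in list order. Each node $v$ is added to a subset of its predecessors, so it raises $F$ by at least $w_v$. The total increase is the gain of $s_i$ at step $j$, which is at most $cq_j$. Since the sum is nonincreasing in $j$, it is also at most $cq_l$ for every $l\le j$. □

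Fix $x\in\mathbb R^B$ and let $r=x^\top T_S$. Let $\nu_i$ be the smallest positive entry in the row of $s_i$, and put $y_i=\nu_ix_i$. The row sums to $1$, so

$$|x_i|\le\rho\,|A_i|\,|y_i|.\tag{4}$$

A node $v\in R_j$ lies in no $A_i$ with $i<j$. Therefore,

$$|y_j|\le|r_v|+\rho\sum_{i>j:\,v\in A_i}|y_i|.\tag{5}$$

**Lemma 3.** *For $0<p\le1$, $\lambda=\rho^p$ and any $Z_1,\dots,Z_B\ge0$,*

$$\sum_i|y_i|^p\Bigl(q_iZ_i-\lambda\sum_{j<i}M_{ij}Z_j\Bigr)\le\sum_jZ_j\sum_{v\in R_j}w_v|r_v|^p.$$

*Proof.* Raise (5) to the power $p$ and use the subadditivity of $z\mapsto z^p$. Multiply by $w_vZ_j$, then sum over $v\in R_j$ and over $j$. □

### A.1 Proof of Theorem 1

*Proof.* Take $Z_j=m_j^{-\gamma-1}$ and $Z_0=0$. This sequence is nondecreasing. For $j\ge2$,

$$m_j(Z_j-Z_{j-1})\le\int_{m_j}^{m_{j-1}}(\gamma+1)h^{-\gamma-1}\,dh=\frac{\gamma+1}{\gamma}\bigl(m_j^{-\gamma}-m_{j-1}^{-\gamma}\bigr).$$

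Summation by parts and Lemma 2 now give

$$\sum_{j\le i}M_{ij}Z_j=\sum_{j\le i}(Z_j-Z_{j-1})\sum_{l=j}^iM_{il}\le c\Bigl(1+\frac1\gamma\Bigr)m_i^{-\gamma}-\frac c\gamma\,q_1^{-\gamma}.$$

Our choice of $\gamma$ ensures $\lambda c/\gamma=1-\theta$ and $\lambda c(1+1/\gamma)=1+\lambda$. Since $q_iZ_i\ge m_i^{-\gamma}$, we obtain

$$q_iZ_i-\lambda\sum_{j<i}M_{ij}Z_j=(1+\lambda)q_iZ_i-\lambda\sum_{j\le i}M_{ij}Z_j\ge(1-\theta)q_1^{-\gamma}.$$

By Lemma 3,

$$(1-\theta)\sum_i|y_i|^p\le\kappa^\gamma\sum_j\sum_{v\in R_j}\frac{w_v}{m_j}|r_v|^p.\tag{6}$$

For $v\in R_j$ we have $w_v\le q_j\le cm_j$. Hence (4), (6) and Hölder's inequality yield

$$\|x\|_a\le\rho N\|y\|_p\le\rho N\left(\frac{c\kappa^\gamma}{1-\theta}\right)^{1/p}N^{1/p-1/a}\|r\|_a.$$

Lemma 1 gives $\kappa\le N/(1-t)$, and (2) follows.

For (3), take $p=1$. Use $w_v/m_j\le\omega\kappa/q_1$ in (6), and $|A_i|\le F(A_i)\le cq_1$ in (4). □

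## B PROOF OF THEOREM 2 AND THEOREM 3

We construct set systems and then turn them into graphs. A *$c$-system* is a sequence of finite sets $A_1,\dots,A_B$ whose *blocks* $R_j=A_j\setminus\bigcup_{l<j}A_l$ are nonempty and satisfy

$$\Bigl|A_i\setminus\bigcup_{l<j}A_l\Bigr|\le c\,|R_j|\qquad(i>j).\tag{7}$$

Given coefficients $y_1,\dots,y_B$, the *residual* at an element $e\in R_j$ is

$$r_e=y_j+\rho\sum_{i>j:\,e\in A_i}y_i.$$

**Lemma 4.** *A $c$-system on $n$ elements, with $y_1\ne0$, yields*

$$W_a\bigl(2(k+1)n\bigr)\le\frac{\|r\|_a}{|R_1|\,|y_1|}.$$

*The graph is connected, every node is eligible, and the similarities may be any positive numbers.*

*Proof.* Take two disjoint copies of the system, with opposite coefficients. Interleaving them as $A_1,A_1',A_2,A_2',\dots$ preserves (7).

Create a clique with one node $s_A$ for each set $A$. For each element $e$, create a path $e^1,\dots,e^k$, and join $e^1$ to every $s_A$ with $e\in A$. Call the nodes $e^k$ *terminals*, and call the set of all other nodes the *core*. There are $2B+2kn\le2(k+1)n$ nodes.

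The ball $\delta_k(s_A)$ consists of the core and the terminals of $A$. The ball of a path node contains only one terminal. All neighbors of a terminal lie in the core. So, whenever $U$ contains the core,

$$F(U)=|\text{core}|+2nt+(1-t)\cdot\#\{\text{terminals in }U\}.$$

At the first step, monotonicity bounds the gain of a path node by this expression with one terminal. At later steps, every gain equals $1-t$ times the number of new terminals. Thus (7) makes the sequence of clique nodes $c$-greedy.

In the row of $s_A$, put weight $1$ on the core and on the terminals of the block of $A$. Put weight $\rho$ on the other terminals of $A$. Divide by the row sum $\Sigma_A$, which is at least the block size. Let all remaining rows be uniform on their balls.

Take $x_A=\Sigma_Ay_A$. The vector $x^\top T_S$ vanishes on the core because the two copies cancel. On the terminals it equals $r$ in one copy and $-r$ in the other. Its norm is therefore $2^{1/a}\|r\|_a$, while $\|x\|_a\ge2^{1/a}|R_1||y_1|$. □

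The next lemma uses the standard method of exponential tilting. For integers $g\ge0$ and $L\ge1$, and with $0^0=1$, define

$$C_g(L)=\sum_{j=0}^g\binom gj(c-1)^{g-j}\frac{(cL)^j}{j!}.$$

**Lemma 5.** *Let $1\le c<2$ and $\mathcal E=\mathcal E(c,\rho)$. There are integers $g=g(L)$ such that, as $L\to\infty$,*

$$C_g(L)\ge e^{-L-o(L)}\qquad\text{and}\qquad C_g(L)\,\rho^g\ge e^{(\mathcal E-1)L-o(L)}.$$

*Proof.* Let $\Gamma(z)=cz/(1-(c-1)z)$. For $z>0$ with $(c-1)z<1$, exchanging the sums gives

$$\sum_{g\ge0}C_g(L)z^g=\sum_{j\ge0}\frac{(cL)^j}{j!}\frac{z^j}{(1-(c-1)z)^{j+1}}=\frac{e^{L\Gamma(z)}}{1-(c-1)z}.$$

Let $p$ minimize (1). Put $\lambda=\rho^p$, $\gamma=\Gamma(\lambda)$ and $\tau=\lambda\Gamma'(\lambda)$. Consider the distribution on $g$ that is proportional to $C_g(L)\lambda^g$. Differentiating the logarithm of the generating function shows that it has mean $\tau L+O(1)$ and variance $O(L)$. By Chebyshev's inequality, some $g=\tau L+O(\sqrt L)$ has probability $\Omega(L^{-1/2})$. For this $g$,

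$$\ln C_g(L)\ge(\gamma-\tau\ln\lambda)L-o(L).$$

The derivative of $(1+\Gamma(\rho^p))/p$ is $(\tau\ln\lambda-1-\gamma)/p^2$. At the minimizer it is zero if $p<1$, and nonpositive if $p=1$. Hence $\gamma-\tau\ln\lambda\ge-1$, which proves the first claim.

For the second claim, consider $\gamma-\tau\ln\lambda+\tau\ln\rho$. If $p=1$, it equals $\gamma=\mathcal E-1$. If $p<1$, it equals $-1+(1+\gamma)/p=\mathcal E-1$. □

### B.1 Proof of Theorem 2

*Proof.* Theorem 1 gives the lower bounds on $W_a$. For the upper bounds we may assume that $c$ is rational, because $W_a$ is nonincreasing in $c$ and $\mathcal E$ is continuous.

**Parameters.** Fix a large integer $L$ and take $g$ from Lemma 5. For an integer $b\ge2g$ with $b\ge1$, put $\beta=1+L/b$ and

$$C=\sum_{j=0}^g\binom gj\binom{b-g}{j}\left(\frac{c-1}{\beta}\right)^{g-j}\left(c-\frac c\beta\right)^j.$$

As $b\to\infty$, this tends to $C_g(L)>0$. Fix $b$ so that $C\ge C_g(L)/2$, and set

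$$H=2\lceil e^L\rceil,\qquad K=\max\{H,\lceil2/C\rceil\},\qquad u=\lfloor CK/2\rfloor.$$

Then $H>2\beta^b$ and $u\ge CK/4$.

**One stage.** A *bundle* is a family of sets with a common block size and a common coefficient. Each set starts as its own block and may later receive elements of larger blocks.

A stage takes a bundle of $n_0$ sets with block size $h$ and coefficient $y$, which have received no elements yet. Put $h_\ell=\beta^\ell h$ for the *levels* $\ell=0,\dots,b$. The input bundle has level $0$ and generation $0$. The stage has two steps.

*Branching.* Each bundle of level $\ell$ and generation below $g$ gets one child bundle, of the next generation, at each level $\ell'$ with $\ell<\ell'\le b$. To create this child, give each parent set its own new elements. Their number per set is

$$(c-1)h_\ell\quad\text{if }\ell'=\ell+1,\qquad c(h_{\ell'}-h_{\ell'-1})\quad\text{if }\ell'\ge\ell+2.$$

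Partition all these new elements into blocks of size $h_{\ell'}$. These blocks form the child bundle, whose coefficient is $-\rho$ times that of the parent. Each new element lies in one parent set and one child set, so its residual is zero.

A jump of one level multiplies the number of sets by $(c-1)/\beta$. A longer jump multiplies it by $c-c/\beta$. Once we specify which $j$ of $g$ jumps are long, there are $\binom{b-g}{j}$ level sequences ending at level at most $b$. Generation $g$ therefore has exactly $Cn_0$ sets, each with coefficient $(-\rho)^gy$.

*Merging.* Create $n_0/K$ new blocks of size $Hh$, which form the output bundle. Split each block into two halves. Add each half to $u$ sets of generation $g$, using no set twice. This is possible because $2un_0/K\le Cn_0$. Give the output bundle coefficient $u(-\rho)^{g+1}y$. All new residuals are again zero.

**Iteration.** Run $J$ stages, feeding each output into the next stage. Start with $DK^J$ sets of block size $D$ and coefficient $1$. All sizes and counts in a stage are fixed rational multiples of $h$ or $n_0$. A suitable integer $D$, independent of $J$, thus makes them all integers.

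A stage creates $O(n_0h)$ elements. The product $n_0h$ does not grow from one stage to the next, since $H\le K$. The total number of elements is therefore $O(JK^J)$, with a constant independent of $J$.

**The greedy condition.** Order the sets by nonincreasing block size. A set receives elements only from strictly larger blocks, so the designated blocks are exactly the $R_j$.

Consider a step that selects a block of size $h^*$, and a later set $A$ of level $\ell$ in a stage with base size $h$. The uncovered elements of $A$ lie in blocks of size at most $h^*$. There are three cases.

- If $h^*=h_\ell$, only the block of $A$ is uncovered.
- If $h^*=h_{\ell'}$ with $\ell<\ell'\le b$, at most $ch_\ell+c(h_{\ell'}-h_{\ell+1})<ch^*$ elements are uncovered.
- If $h^*\ge Hh$, then $|A|\le\max\{ch_b,\ h_b+Hh/2\}<ch^*$.

The sets of the final output bundle fall under the first case. Thus (7) holds.

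**The exponent.** The residual is $1$ on the $D^2K^J$ initial elements and zero elsewhere. The first set in the order belongs to the final output bundle, so

$$|R_1||y_1|=D\,(Hu\rho^{g+1})^J\ge(HCK\rho^g/4)^J.$$

Apply Lemma 4 with the largest $J$ that fits into $N$ nodes. This $J$ equals $(1+o(1))\ln N/\ln K$, so

$$\liminf_{N\to\infty}\frac{\ln(1/W_a(N))}{\ln N}\ge1-\frac1a+\frac{\ln(HC\rho^g/4)}{\ln K}.$$

Finally, let $L\to\infty$. Lemma 5 gives $\ln K=L+o(L)$ and $\ln(HC\rho^g/4)\ge\mathcal EL-o(L)$. The lower limit is therefore at least $\mathcal E+1-1/a$. □

### B.2 Proof of Theorem 3

*Proof.* **Constructions.** For $c\ge2$ and $\rho>1$, apply Lemma 4 to Example 1. This gives $W_a(N)\le e^{-\Omega(N)}$.

For $\rho=1$, we build a system in rounds. A round starts from one set consisting of a block of size $h$, with coefficient $y$. Choose an integer $h'\ge h$ with $2h+1\le ch'$.

Repeat the following operation $4h'$ times. Create a new block of size $h$, add it to the most recent set, and make the block a new set with the opposite coefficient. At least $2h'$ sets of this chain have coefficient $y$. Now create a block of size $h'$, and add each of its elements to two of those sets, using no set twice. This block has coefficient $-2y$ and starts the next round. All new residuals vanish.

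Order the sets in reverse order of creation. A set in a round's chain has at most $2h+1\le ch'$ elements. It therefore satisfies (7) up to and including the selection of that round's output. Afterwards it has at most $2h$ uncovered elements, and the blocks selected before its turn have size $h$. So the sequence is a $c$-system.

Start with coefficient $1$. After $J$ rounds, $|y_1|=2^J$, and only the initial block has nonzero residuals. If $c>2$, use $h=h'=\lceil1/(c-2)\rceil$ throughout, which needs $O(J)$ elements. If $c=2$, use $h=1,2,\dots,J$ and $h'=h+1$, which needs $O(J^3)$ elements. Lemma 4 gives the claimed upper bounds on $W_a$.

**The exponential guarantee.** We return to the notation of Appendix A. Back substitution in (5) gives $\|y\|_1\le(1+\rho)^B\|r\|_\infty$. Together with (4) and $B\le N$, this gives $W_a(N)\ge e^{-O(N)}$ for every $c$.

**The critical guarantee.** Let $c=2$, $\rho=1$ and $t=0$. All gains are now integers and all $w_v$ equal $1$. Starting from $Z_0=0$ and $Y_1=1$, define

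$$Z_i=Z_{i-1}+Y_i/m_i,\qquad Y_{i+1}=Y_i+2(m_i-m_{i+1})Z_i.$$

Lemma 2 gives $\sum_{l=j}^{i-1}M_{il}\le2m_j-q_i$. Summing by parts twice and using $q_i\ge m_i$, we obtain

$$\begin{aligned}q_iZ_i-\sum_{j<i}M_{ij}Z_j&\ge q_i(Z_i+Z_{i-1})-2\sum_{j<i}m_j(Z_j-Z_{j-1})\\&\ge m_i(Z_i-Z_{i-1})-2\sum_{j<i}(m_j-m_{j+1})Z_j=1.\end{aligned}$$

Lemma 3 with $p=1$ yields $\|y\|_1\le Z_B\|r\|_1$. It remains to bound $Z_B$.

Let $B_h$ count the indices $i$ with $m_i=h$, so that $\sum_hhB_h\le N$. Across these indices, $Y$ is constant and $Z$ increases by $B_hY/h$. Passing to the next value $h'<h$ increases $Y$ by $2(h-h')Z$.

Put $h_0=\lceil N^{1/3}\rceil$ and $\varphi(h)=\max\{1,(h/h_0)^{3/2}\}$. The potential $Y+\varphi(h)Z$ starts at $1$ and is always at least $Z$. Since $\varphi(h')\le\varphi(h)$, processing the value $h$ multiplies the potential by at most

$$\left(1+\frac{\varphi(h)B_h}{h}\right)\left(1+\frac{2(h-h')}{\varphi(h)}\right).$$

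The second factors have product at most $\exp\bigl(2\int_0^\infty dh/\varphi(h)\bigr)=e^{6h_0}$. For $h>h_0$, we have $\varphi(h)/h\le h/h_0^2$, so these first factors have product at most $e^{N/h_0^2}\le e^{h_0}$. For the remaining first factors, the AM–GM inequality gives

$$\prod_{h=1}^{h_0}\left(1+\frac{B_h}{h}\right)=\frac{\prod_{h=1}^{h_0}(h^2+hB_h)}{(h_0!)^2}\le\frac{(h_0^2+N/h_0)^{h_0}}{(h_0!)^2}\le(2e^2)^{h_0}.$$

Hence $Z_B\le e^{O(N^{1/3})}$. By (4), $\operatorname{div}_1\ge1/(NZ_B)$. Since $\operatorname{div}_2\ge\operatorname{div}_1/\sqrt N$, the theorem follows. □
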